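\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Av}{\operatorname{Av}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\hh}[1]{[\![#1]\!]}
\newcommand{\db}{\bar\partial}

\begin{document}

\title{Finite $N$ fourth and sixth moment sum rules for the one-component
plasma on a sphere at $\Gamma\le2$, $\Gamma=4$ and $\Gamma=6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For the two-dimensional one-component plasma of $N$ particles on a
sphere, at coupling $\Gamma$, T\'ellez and Forrester found an exact finite $N$
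form of the second moment sum rule, and studied the fourth and sixth moments
numerically. We prove that for $0<\Gamma\le2$, $\Gamma=4$ and $\Gamma=6$ these
two higher rules also have finite $N$ forms. When the powers of the chord length
are replaced by logarithmic weights with the same short distance behaviour, both
moments are explicit rational functions of $N$ and $\Gamma$, up to an error
$O(e^{-c\sqrt N})$. At these couplings the predicted limits of the ordinary
moments follow, with the $1/N$ correction to the fourth. The case $\Gamma=6$
uses the recently proved spectral gap above the Laughlin state. At other
couplings the same formulas hold conditionally on a screening estimate, and we
give an unconditional lower bound for the fourth moment.
\end{abstract}

\noindent Key words: Coulomb gas; one-component plasma; sum rules; Ward
identities; Laughlin state.

\section{Introduction}

The two-dimensional one-component plasma (2dOCP) consists of $N\ge2$ equal point
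charges which repel through the logarithmic potential, in a uniform background
of the opposite charge. For two points of a sphere at angular distance $\theta$,
put $s=\sin^2(\theta/2)$. On the sphere the Boltzmann factor at coupling
$\Gamma>0$ is proportional to
\begin{equation}\label{boltz}
\prod_{1\le j<k\le N}s(x_j,x_k)^{\Gamma/2}.
\end{equation}
When $\Gamma/2$ is an integer this is the squared modulus of Laughlin's wave
function \cite{La83} in Haldane's spherical geometry \cite{Ha83}.

Let $h=\rho_{(2)}/\rho^2-1$ be the total correlation function, and write
\[
\hh{\phi}=N\int_0^1\phi(s)\,h\,ds,\qquad
\hat I_{2n}=(N\Gamma/2)^n\,\hh{s^n}.
\]
Thus $\hat I_{2n}$ is the $2n$-th moment of the chord length, normalised as in
\cite{TF12}, and $\hat I_0=-1$. The bulk sum rules \cite{Ma88,KMST00} predict
that, as $N\to\infty$,
\begin{equation}\label{bulk}
\hat I_2\to-1,\qquad \hat I_4\to\Gamma-4,\qquad
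\hat I_6\to C_\Gamma:=\tfrac34(\Gamma-6)(8-3\Gamma).
\end{equation}
T\'ellez and Forrester \cite{TF12} proved that for all $N$ and $\Gamma$
\begin{equation}\label{TF}
\hat I_2=-\frac{N\Gamma}{(N-1)\Gamma+4}.
\end{equation}
Away from the solvable coupling $\Gamma=2$ they found no counterpart for the
higher moments. They computed these for small $N$ at $\Gamma=4,6,8$ and
extrapolated.

We show that (\ref{TF}) does have counterparts, once $s^2$ and $s^3$ are
replaced by
\begin{align*}
\phi_4(s)&=-2\log(1-s)-2s=s^2+\tfrac23s^3+O(s^4),\\
\phi_6(s)&=-6(2-s)\log(1-s)-12s=s^3+s^4+O(s^5).
\end{align*}
Put $\hat J_4=(N\Gamma/2)^2\hh{\phi_4}$ and $\hat J_6=(N\Gamma/2)^3\hh{\phi_6}$.

\begin{theorem}\label{main}
Let $0<\Gamma\le2$, $\Gamma=4$ or $\Gamma=6$. There is $c=c(\Gamma)>0$ such that
\begin{align}
\hat J_4&=(\Gamma-4)\,\frac{N\Gamma}{(N-1)\Gamma+4}+O(e^{-c\sqrt N}),
\label{J4}\\
\hat J_6&=\frac34(\Gamma-6)(8-3\Gamma)
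\Big(\frac{N\Gamma}{(N-1)\Gamma+4}\Big)^2+O(e^{-c\sqrt N}).\label{J6}
\end{align}
The same holds at any other coupling with the screening property (S) of
Section~\ref{S3}.
\end{theorem}

\begin{corollary}\label{cor}
At the same couplings the limits (\ref{bulk}) hold. More precisely, for every
$\epsilon>0$ we have $\hat I_8=O(N^\epsilon)$ and
\begin{align}
\hat I_4&=\Gamma-4+\frac1N\Big(\frac{4(\Gamma-4)^2}{\Gamma}-2\Big)
+O(N^{-2+\epsilon}),\label{I4}\\
\hat I_6&=C_\Gamma+\frac{2}{N\Gamma}\big((\Gamma-4)C_\Gamma-\hat I_8\big)
+O(N^{-2+\epsilon}).\label{I6}
\end{align}
\end{corollary}

At $\Gamma=2$ one has $h=-(1-s)^{N-1}$ \cite{Ca81}, and direct integration shows
that (\ref{J4}) and (\ref{J6}) hold with no error. For general $\Gamma$, the
classical derivations of (\ref{bulk}) rest on clustering hypotheses \cite{Ma88}
or on a resummed Mayer series \cite{KMST00}. Can, Laskin and Wiegmann
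\cite{CLW14} recovered these values from a Ward identity on a curved surface by
a formal expansion. The fluctuation theorems of \cite{LS18,BBNY19} are rigorous
at every coupling, but the limiting variance they give corresponds to the second
moment only. The hyperbolic analogue of the weight $\log(1-s)$ occurs in the
Stillinger--Lovett rule on the pseudosphere \cite{JT98}. We know of no earlier
statement of the pair (\ref{J4}), (\ref{J6}), and of no earlier proof of the
last two limits in (\ref{bulk}) at $\Gamma=4$ or $6$.

Decay of correlations is a tool here, and on this side there has been much
recent progress. Boursier and Lebl\'e \cite{BL26} have established the existence
of a fluid phase. Chafa\"i \cite{Ch26} and Rosenzweig \cite{Ro26} derived
Poincar\'e inequalities from weighted $\db$ estimates, using the symmetry of the
observables to remove poles; we borrow this idea for $\Gamma\le2$. The spectral
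gap above the Laughlin state at filling $1/3$ was proved in \cite{OAI26,SK26},
and we quote it for $\Gamma=6$. For $\Gamma=4$ we need the bosonic gap. We claim
no priority for it (a bosonic estimate that can be checked by hand is mentioned
in \cite{MR27}), but we include a proof.

In Section \ref{S2} we derive an exact formula for the correlation of two stress
tensors, by the method of Ward identities \cite{ZW06,AHM15}. Section \ref{S3}
proves the screening estimate. In Section \ref{S4} the two stress tensors are
placed near opposite poles. Their correlation is then that of a free field, and
comparison with the exact formula gives both sum rules. Section \ref{S5} records
what is left open, and the Appendix contains the bosonic gap.

\section{Preliminary material}\label{S2}

In this section $\Gamma>0$ is arbitrary. Throughout,
\[
m=\Gamma/2,\qquad Q=m(N-1),
\]
and $C,c$ denote positive constants independent of $N$.

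\subsection{Circular averages}

We use the unit sphere $\Sp$, with normalised area measure $\sigma$, geodesic
distance $d$ and stereographic coordinate $z$, so that
\[
s(z,w)=\frac{|z-w|^2}{(1+|z|^2)(1+|w|^2)},\qquad
d\sigma=\frac{d^2z}{\pi(1+|z|^2)^2}.
\]
Integrals with no measure shown are with respect to $\sigma$. The Laplacian
$\Lambda=-(1+|z|^2)^2\partial\db$ has eigenvalues $l(l+1)$, and on functions of
mean zero $\Lambda^{-1}$ has kernel $-\log s$.

Let $\mathcal L=-\partial_s\,s(1-s)\,\partial_s$, and let $\varphi_s(\lambda)$
be the solution of $\mathcal L\varphi=\lambda\varphi$ that is smooth at $s=0$
with value $1$. It is entire in $\lambda$ and has at most a logarithmic
singularity at $s=1$. For $\lambda=l(l+1)$ it is the Legendre polynomial
$P_l(1-2s)$, so $\varphi_s(\Lambda)$ averages a function over circles of radius
$\theta$. We also put
\begin{equation}\label{beta}
\beta_s(\lambda)=\frac2{s^2}\int_0^s\frac{dt}{1-t}\int_0^t\varphi_r(\lambda)\,dr.
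\end{equation}
With a prime denoting $\partial/\partial\lambda$, substitution verifies that
\begin{equation}\label{values}
\begin{aligned}
\varphi_s(0)&=1,&\varphi_s'(0)&=\log(1-s),\\
\varphi_s(2)&=1-2s,\qquad&\varphi_s'(2)&=\tfrac13\big((1-2s)\log(1-s)-2s\big),\\
\beta_s(2)&=1,&\beta_s'(2)&=\tfrac13\log(1-s).
\end{aligned}
\end{equation}
Define
\[
S(\lambda)=1+\hh{\varphi_s(\lambda)},\qquad
U(\lambda)=1+\hh{\beta_s(\lambda)},\qquad
B(\lambda)=1-\frac m2+\frac{mN}\lambda .
\]
Covariances are always bilinear. For linear statistics $X_f=\sum_jf(x_j)$ we have
\begin{equation}\label{covX}
\Cov(X_f,X_g)=N\int f\,S(\Lambda)g .
\end{equation}
The rule (\ref{TF}) says that $\hh s=-1/(Q+2)$. With $\hh1=-1$ it gives
\begin{equation}\label{known}
S(0)=0,\qquad S(2)=\frac1{B(2)}=\frac2{Q+2},\qquad U(2)=0,\qquad
U'(2)=\tfrac13S'(0).
\end{equation}
Theorem \ref{main} amounts to the evaluation of $S'(0)$ and $S'(2)$.

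\subsection{The stress tensor}

Let $v=v(z)\partial_z$ be a smooth vector field on $\Sp$, with divergence
$g=\dv v=\partial v-2\bar zv/(1+|z|^2)$. Writing $v_x$ for its action on the
variable $x$, set
\begin{equation}\label{Kv}
K_v(x,y)=(v_x+v_y)\log s(x,y)
=\frac{v(z)-v(w)}{z-w}-\frac{\bar zv(z)}{1+|z|^2}-\frac{\bar wv(w)}{1+|w|^2},
\end{equation}
and $K_v(x,x)=g(x)$. This kernel is bounded, and
$\int K_v(x,y)\,d\sigma(y)=\Lambda^{-1}g(x)$. With
$\xi=\sum_j\delta_{x_j}-N\sigma$, define
\[
T_v=\frac m2\iint K_v\,d\xi\,d\xi,\qquad
W_v=X_g+\frac m2\sum_{j\ne k}K_v(x_j,x_k).
\]
Expanding $T_v$ gives $W_v=X_{B(\Lambda)g}+T_v$. Moving all particles along the
flows of the real and imaginary parts of $v$ gives the Ward identity
\begin{equation}\label{ward}
\E[W_vF]=-\E\Big[\sum_jv_{x_j}F\Big].
\end{equation}
It holds for smooth $F$, and also for $F=W_u$, whose derivatives along such
flows are bounded. In particular $\E T_v=0$ and $\E[W_vX_f]=N\int fg$.

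\begin{proposition}\label{exact}
Let $u,v$ be smooth vector fields of this type, with $f=\dv u$ and $g=\dv v$.
For all $\Gamma$ and $N$,
\begin{align}
\E[W_uW_v]&=N\int f\,\big(B+\tfrac m2U\big)(\Lambda)\,g,\label{WW}\\
\E[T_uT_v]&=N\int f\,\Phi(\Lambda)g,\qquad \Phi:=B^2S-B+\tfrac m2U.\label{TT}
\end{align}
\end{proposition}

\begin{proof}
Let $b(s)$ be the average of the bounded function $(v_x+v_y)K_u$ over the pairs
with $s(x,y)=s$. At $z=0$ we have $\partial_z\log s=-1/w$ and
$\partial_z^2\log s=-1/w^2$. So $v_xu_x\log s$ has average zero, as does
$v_yu_y\log s$, and $b(s)$ is the average of $(u_xv_y+v_xu_y)\log s$.

For $\zeta\in C_c^\infty(0,1)$, a computation at $z=0$ and rotational
covariance give
\[
\partial_z\partial_w\zeta(s)=
-s^2\,\partial_s\big((1-s)\partial_s\zeta\big)\;\partial_z\partial_w\log s .
\]
Integrating $(u_xv_y+v_xu_y)\zeta(s)$ over $\Sp\times\Sp$ by parts, we obtain
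\[
-\int_0^1s^2b\;\partial_s\big((1-s)\partial_s\zeta\big)\,ds
=2\int_0^1\zeta(s)\Big(\int f\varphi_s(\Lambda)g\Big)ds .
\]
Hence $\partial_s\big((1-s)\partial_s(s^2b)\big)=-2\int f\varphi_s(\Lambda)g$.
Since $s^2b=O(s^2)$, it follows that $b(s)=-\int f\beta_s(\Lambda)g$.

Also $\iint(v_x+v_y)K_u=-2\int g\Lambda^{-1}f$. Therefore (\ref{ward}) gives
\[
\E[W_uW_v]=N\int fg+mN^2\int g\Lambda^{-1}f-\frac m2N\hh b,
\]
which is (\ref{WW}). To get (\ref{TT}), expand
$(W_u-X_{B(\Lambda)f})(W_v-X_{B(\Lambda)g})$ and use (\ref{covX}) and
(\ref{ward}).
\end{proof}

\section{Screening}\label{S3}

We say that $\Gamma$ has the \emph{screening property} if there are $C,c>0$ such
that the following holds for all $N$ and all $\delta>0$.

\medskip\noindent
(S) \emph{Let $D,D'\subset\Sp$ be closed sets at distance at least $\delta$. Let
$F,G$ be smooth symmetric functions on $\Sp^N$, with
$\partial F/\partial\bar z_j=0$ wherever $x_j\notin D$, and
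$\partial G/\partial z_j=0$ wherever $x_j\notin D'$. Then}
\[
|\Cov(F,G)|\le CN^Ce^{-c\delta\sqrt N}\,\|F\|_{C^1}\|G\|_{C^1}.
\]

This asks for more than clustering, since $F$ may depend on the particles near
$D'$, provided it does so holomorphically.

\begin{proposition}\label{screen}
Property (S) holds for $0<\Gamma\le2$, for $\Gamma=4$ and for $\Gamma=6$.
\end{proposition}

The proof occupies the next two subsections.

\subsection{The case $0<\Gamma\le2$}

We use a complex form of the Helffer--Sj\"ostrand representation \cite{HS94},
with exponential weights as in \cite{CT73}. Fix $N$ and $\eta>0$. Give $\Sp^N$
the K\"ahler form $\omega=\sum_ji\partial\db\log(1+|z_j|^2)$. Let $L$ be the
line bundle $\mathcal O(N-1)^{\boxtimes N}$, with its standard squared norm
multiplied by $\prod_{j<k}(s_{jk}+\eta)^{m-1}$, where $s_{jk}=s(x_j,x_k)$.

Every antisymmetric holomorphic section of $L$ is a multiple of the Vandermonde
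product $\Delta$, which we normalise in $L^2$. The probability density
$|\Delta|^2$ is proportional to $\prod s_{jk}(s_{jk}+\eta)^{m-1}$, and tends in
$L^1$ to that of the plasma as $\eta\to0$.

On $L$-valued $(0,1)$-forms the Bochner--Kodaira formula \cite[\S1.4]{MM07} reads
\[
\Box:=\db\db^*+\db^*\db=\bar\nabla^*\bar\nabla+\Theta .
\]
Here $\bar\nabla$ is the $(0,1)$ part of the covariant derivative, and $\Theta$
is the sum of the curvature of $L$ and the Ricci form, viewed through $\omega$
as a Hermitian endomorphism. In our case
\[
\Theta=(Q+2)\omega+(1-m)\sum_{j<k}\vartheta_{jk},\qquad
\vartheta_{jk}=i\partial\db\log\big(|z_j-z_k|^2+\eta(1+|z_j|^2)(1+|z_k|^2)\big).
\]
Each $\vartheta_{jk}$ is nonnegative, and tends to zero with $\eta$ uniformly on
compact subsets of $\{x_j\ne x_k\}$. As $m\le1$, the operator $\Box$ is
invertible. The holomorphic projection of $F\Delta$ is antisymmetric, and so is
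a multiple of $\Delta$. The Hodge decomposition therefore gives, for the
density $|\Delta|^2$,
\begin{equation}\label{HS}
\Cov_\eta(F,G)=\langle\Delta\,\db\bar G,\alpha\rangle,\qquad
\alpha=\Box^{-1}(\Delta\,\db F).
\end{equation}

We give each component of $\alpha$ its own weight, arranged so that nearby
particles have equal weights. Put $t_j=\sqrt Q\,d(x_j,D)$, and let
$b\in\mathbb R^N$ minimise
\[
\frac12\sum_j(b_j-t_j)^2+\frac1N\sum_{j<k}|b_j-b_k| .
\]
The map $t\mapsto b$ is the proximal map of a convex function, so it is
$1$-Lipschitz. Hence $|\db b_j|^2\le Q$ almost everywhere on $\Sp^N$. The
optimality condition is $t_j-b_j=N^{-1}\sum_{i\ne j}\varsigma_{ji}$, where
$\varsigma_{ji}$ is a subgradient of $|\cdot|$ at $b_j-b_i$. It shows that
$|b_j-t_j|\le1$. If $b_j>b_k$, then $\varsigma_{ji}\ge\varsigma_{ki}$ for
$i\ne j,k$ and $\varsigma_{jk}-\varsigma_{kj}=2$, so $t_j-t_k>2/N$. Thus
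$b_j=b_k$ whenever $d(x_j,x_k)\le2/(N\sqrt Q)$.

Let $e^b$ multiply the $d\bar z_j$ component of a form by $e^{b_j}$. The
splitting into components is parallel, and
\[
\Re\big(\bar\nabla(e^{2b_j}\alpha_j),\bar\nabla\alpha_j\big)
=|\bar\nabla(e^{b_j}\alpha_j)|^2-|\db b_j|^2\,|e^{b_j}\alpha_j|^2
\]
pointwise. The term $\Re(e^{2b}\alpha,\vartheta_{jk}\alpha)$ is nonnegative
where $b_j=b_k$. Elsewhere it is $o(1)|e^b\alpha|^2$, uniformly as $\eta\to0$.
Consequently
\[
\Re\langle e^{2b}\alpha,\Box\alpha\rangle\ge(2-o(1))\|e^b\alpha\|^2 ,
\]
and for small $\eta$ we get
$\|e^b\alpha\|\le\|e^b\Delta\db F\|\le e\sup|\db F|$. On the other hand
$\|e^{-b}\Delta\db\bar G\|\le e^{1-\delta\sqrt Q}\sup|\partial G|$. Inserting
these bounds in (\ref{HS}) and letting $\eta\to0$ proves (S).

\subsection{The cases $\Gamma=4$ and $\Gamma=6$}\label{S32}

Now $m=2$ or $3$. Let $V$ be the space of holomorphic sections of
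$\mathcal O(Q)$, which has spin $Q/2$, and let $P$ be the orthogonal projection
onto $V$ in $L^2$. We take symmetric tensors if $m=2$ and antisymmetric tensors
if $m=3$. Let $\mathcal P\subset V\otimes V$ be the subspace of spin $Q-m+2$,
with orthonormal basis $p_k$, and let $A_k$ annihilate a pair in the state
$p_k$. Haldane's Hamiltonian
\[
H=\sum_kA_k^*A_k
\]
is the sum, over unordered pairs of particles, of the projections onto
$\mathcal P$. Its zero modes are divisible by $\prod_{j<k}(z_j-z_k)^m$. For $N$
particles, counting degrees shows that the kernel is spanned by this product.
We normalise it and call it $\Psi$.

For all sufficiently large $Q$, and any number of particles,
\begin{equation}\label{gap}
H^2\ge\gamma H,\qquad\gamma=1/100 .
\end{equation}
For $m=3$ this is the main theorem of \cite{OAI26}, where it is proved with
$1/25$ in place of $1/100$; see also \cite{SK26}. For $m=2$ it is proved in the
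Appendix. A gap is known to imply clustering in lattice systems \cite{HK06}; we
give a direct argument for (S).

We may assume that $N$ is large and that $|F|,|G|\le1$. Call a quantity
\emph{small} if it is at most $CN^Ce^{-c\delta\sqrt N}$. This includes
quantities bounded by $CN^Ce^{-c\delta^2N}$. Put $\psi=P^{\otimes N}F\Psi$ and
$\psi'=P^{\otimes N}\bar G\Psi$. Then
\begin{equation}\label{split}
\Cov(F,G)=\sum_{j=1}^N
\big\langle(1-P_j)\bar G\Psi,P_1\cdots P_{j-1}(1-P_j)F\Psi\big\rangle
+\big\langle\psi',(1-|\Psi\rangle\langle\Psi|)\psi\big\rangle .
\end{equation}

\emph{The sum over $j$.} In a coordinate centred at any given point, a section
$a$ satisfies $Pa(0)=(Q+1)\int a(z)(1+|z|^2)^{-Q}d\sigma$. If $a$ is holomorphic
on the cap $\theta<\delta/3$, this cap contributes
$(1-\cos^{2Q+2}(\delta/6))\,a(0)$, by the mean value property. The rest is at
most $(Q+1)\cos^Q(\delta/6)\|a\|$. Hence $(1-P_j)F\Psi$ has small norm on
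$\{d(x_j,D)\ge\delta/3\}$, and likewise for $\bar G$ and $D'$. Cutoffs in $x_j$
commute with $P_i$ for $i\ne j$, so the sum in (\ref{split}) is small.

\emph{Location of the pairs.} For $y\in\Sp$ let $p_y\in\mathcal P$ be a unit
vector proportional to $(z_1-z_2)^{m-2}$ in a coordinate centred at $y$, and let
$A(y)$ annihilate it. By Schur's lemma,
$\dim\mathcal P\int|p_y\rangle\langle p_y|\,d\sigma(y)=1$. We have
\[
A(y)\psi=\tbinom N2^{1/2}P^{\otimes(N-2)}\langle p_y,F\Psi\rangle_{12},
\]
the inner product being taken in the first two variables. Suppose that
$d(y,D)\ge\delta/3$. On the product of two caps of radius $\delta/3$ about $y$,
the section $F\Psi$ is holomorphic in $(z_1,z_2)$ and divisible by
$(z_1-z_2)^m$. By rotation about $y$ it is orthogonal there to $p_y$. Outside
this product $p_y$ has small norm. So $\|A(y)\psi\|$ is small. Likewise
$\|A(y)\psi'\|$ is small if $d(y,D')\ge\delta/3$. Both are at most $N$ for
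all~$y$.

\emph{The resolvent.} Put $A\psi=\sum_kp_k\otimes A_k\psi$. Since the $A_k$
commute,
\begin{equation}\label{inter}
AH=(1+R+1\otimes H)A,\qquad
R=\sum_{k,l}|p_k\rangle\langle p_l|\otimes\big([A_k,A_l^*]-\delta_{kl}\big).
\end{equation}
For an operator $O$ on the tensor product of $\mathcal P$ with the
$(N-2)$-particle space, write $O(y,y')=\langle p_y|O|p_{y'}\rangle$. The norm
\[
\|O\|_*=\sup_y\ \dim\mathcal P\int\|O(y,y')\|\,e^{\sqrt Q\,d(y,y')}\,d\sigma(y')
\]
is submultiplicative. Since $|\langle p_y,p_{y'}\rangle|=(1-s)^{Q-m+2}$, we have
$\|1\|_*\le C$. We claim that
\begin{equation}\label{Rbound}
\|R(y,y')(1+H)^{-1/2}\|\le Ce^{-cQ\,d(y,y')^2}.
\end{equation}

For $m=3$, $A(y)$ is the product of the annihilators of the first two orbitals
centred at $y$. So $R(y,y')$ is a sum of four terms, each an operator of norm at
most one multiplied by the overlap of an orbital at $y$ with one at $y'$. These
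overlaps are at most $(1+Qs)(1-s)^{Q/2-1}$, which gives (\ref{Rbound}).

For $m=2$, $A(y)=c_y^2/\sqrt2$, where $c_y$ annihilates the coherent state $e_y$
at $y$. Thus $R(y,y')=2\langle e_y,e_{y'}\rangle c_{y'}^*c_y$, with
$|\langle e_y,e_{y'}\rangle|=(1-s)^{Q/2}$. The number operator $n_y=c_y^*c_y$
satisfies $n_y\le n_y^2\le1+2n_y(n_y-1)\le1+4H$. The commutation relations give
\[
\|c_{y'}^*c_ya\|^2\le\|c_ya\|^2+\|n_ya\|\,\|n_{y'}a\|+\|c_ya\|\,\|c_{y'}a\|
\le3\langle a,(1+4H)a\rangle ,
\]
and (\ref{Rbound}) follows again.

By (\ref{Rbound}), $\|R(1+t+1\otimes H)^{-1}\|_*\le Ct_0^{-1/2}$ when
$\Re t=t_0>0$. Fix $t_0$ so that this is at most $1/2$. By the Neumann series,
$O_t=(1+t+R+1\otimes H)^{-1}$ satisfies $\|O_t\|_*\le C$ on the line $\Re t=t_0$.

Let $\Pi_E$ be the spectral projections of $H$, and set
\[
r(t)=\sum_{E>0}\frac E{E+t}\langle\psi',\Pi_E\psi\rangle .
\]
By (\ref{inter}), for $\Re t=t_0$,
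\[
r(t)=\langle A\psi',O_tA\psi\rangle
=(\dim\mathcal P)^2\iint\big\langle A(y)\psi',O_t(y,y')A(y')\psi\big\rangle .
\]
This is small, because either one of the two vectors is small or
$d(y,y')\ge\delta/3$. By (\ref{gap}), $r$ is holomorphic and bounded by $2$ on
$\Re t\ge-\gamma/2$. The three lines theorem shows that $r(0)$ is small, with a
smaller $c$. As $r(0)$ is the last term of (\ref{split}), Proposition
\ref{screen} is proved.

\subsection{Truncated correlations}

From now on $a\approx b$ means that $a-b=O(e^{-c\sqrt N})$ for some $c>0$. This
relation survives multiplication by powers of $N$. Let $\kappa_n$ be the signed
measure on $\Sp^n$ for which $\int f_1\otimes\dots\otimes f_n\,d\kappa_n$ is the
joint cumulant of $X_{f_1},\dots,X_{f_n}$. Its total variation is $O(N^n)$.

\begin{lemma}\label{trunc}
Assume (S).

(a) $|h|\le CN^Ce^{-c\theta\sqrt N}$ for all $\theta$.

(b) Let $Z$ be a smooth function on $\Sp^4$, independent of $N$. Suppose that
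$Z$ is holomorphic in one fixed variable on a neighbourhood of the diagonal
$\{x_1=x_2=x_3=x_4\}$. Then $\int Z\,d\kappa_4\approx0$.
\end{lemma}

\begin{proof}
(a) In a coordinate centred at any point, the conditional density of one
particle given the others is a subharmonic function times $(1+|z|^2)^{-Q}$. By
the submean inequality it is at most $Q+1$. So the joint density of $k$
particles is at most $(Q+1)^k$. This settles $\theta\le N^{-1/2}$. Since
$|\nabla\log s|\le s^{-1/2}$ is integrable, it also gives
$|\partial_\theta h|\le CN^4/\theta$ on differentiating (\ref{boltz}).

Apply (S) to $X_f$ and $X_g$, where $f,g$ are probability densities on caps of
radius $\epsilon\le\theta/4$ with centres $\theta$ apart, and have $C^1$ norms
$O(\epsilon^{-3})$. We get
$|h|\le CN^C(\epsilon/\theta+\epsilon^{-6}e^{-c\theta\sqrt N})$. Take
$\epsilon=\frac14\theta e^{-c\theta\sqrt N/7}$.

(b) Say $Z$ is holomorphic in $x_4$ on the quadruples of diameter less than
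$\delta$. Use a partition of unity in $x_1,x_2,x_3$, and expand each piece in a
Fourier series in charts for these three variables. This writes $Z$ as a sum of
products $f_1\otimes\dots\otimes f_4$ with $\sum\prod\|f_i\|_{C^1}<\infty$. Here
$f_1,f_2,f_3$ are supported in caps $D_1,D_2,D_3$ of diameter $\delta/100$, and
$f_4$ is a weighted integral of $Z(x_1,x_2,x_3,\cdot)$ over
$D_1\times D_2\times D_3$.

If $D_1\cup D_2\cup D_3$ has diameter at most $\delta/2$, then $f_4$ is
holomorphic within distance $\delta/4$ of this union. Otherwise, split $f_4$ by
the partition of unity as well. The four caps then fall into two nonempty groups
at distance at least $\delta/10$. In both cases the indices form two groups, and
by (S) each moment occurring in the cumulant factorises between the groups, up
to an exponentially small multiple of the product of the $C^1$ norms. The
cumulant vanishes when the factorisation is exact, and the moments grow only
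polynomially in $N$. Summing over the products proves (b).
\end{proof}

\section{Moments of the correlation function}\label{S4}

\subsection{A bound for every coupling}

Proposition \ref{exact} has the following consequence without any use of (S).

\begin{proposition}\label{lower}
For all $\Gamma>0$ and $N\ge2$,
\[
\hat I_4\ge(mN)^2\Big(\frac1{Q+6-m+2m/(Q+2)}-\frac1{Q+2}\Big).
\]
In particular $\liminf_{N\to\infty}\hat I_4\ge\Gamma/2-4$.
\end{proposition}

\begin{proof}
Let $g$ be real, with $\Lambda g=\lambda g$, $\lambda>0$ and $\int g^2=1$. The
field $v=-\lambda^{-1}(1+|z|^2)^2(\db g)\,\partial_z$ has divergence $g$. The
average of $(\bar v_x+\bar v_y)K_v$ at fixed $s$ is
$-2\int|v|^2(1+|z|^2)^{-2}=-2/\lambda$. So the complex conjugate of (\ref{ward})
gives $\E|W_v|^2=N(1+Q/\lambda)$. Since $\E[X_g\Re W_v]=N$, the Cauchy--Schwarz
inequality and (\ref{WW}) yield
\[
\frac2{S(\lambda)}\le1+\frac Q\lambda+B(\lambda)+\frac m2U(\lambda).
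\]
At $\lambda=2$ this is an equality, by (\ref{TF}). At $\lambda=6$ we have
$\beta_s=1-4s/3$, so that $U=4/(3(Q+2))$, while $S=6/(Q+2)+6\hat I_4/(mN)^2$.
\end{proof}

\subsection{Fourth and sixth moments}

We assume (S) and prove Theorem \ref{main}. The first step shows how derivatives
in $\lambda$ arise, although the spectrum of $\Lambda$ is discrete.

\begin{lemma}\label{interp}
Let $q$ be a polynomial of degree $k\ge1$. For an entire function $Y$, let
$\tilde Y$ be the polynomial of degree less than $2k$ such that
$(Y-\tilde Y)/q^2$ is entire. Let $f,g$ be smooth, and suppose that the supports
of $q(\Lambda)f$ and $q(\Lambda)g$ are at distance at least $\delta>0$. Then for
$Y=S$ and $Y=U$,
\[
\Big|\int f\,(Y-\tilde Y)(\Lambda)\,g\Big|
\le Ce^{-c\sqrt N}\|f\|_{C^0}\|g\|_{C^{4k}},
\]
where $C,c$ depend only on $\Gamma,q,\delta$.
\end{lemma}

\begin{proof}
The function $y(s)=\int f(\varphi_s-\tilde\varphi_s)(\Lambda)g$ is smooth on
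$[0,1)$. Since $\mathcal L^j\tilde\varphi_s$ is the remainder of
$\lambda^j\varphi_s$ modulo $q^2$, we have $\mathcal L^jy(0)=0$ for $j<2k$, and
\[
q(\mathcal L)^2y=\int\big(q(\Lambda)f\big)\,\varphi_s(\Lambda)\big(q(\Lambda)g\big).
\]
The right side vanishes for $\theta<\delta$. A solution of
$\mathcal Ly=\lambda y$ which is smooth and zero at $s=0$ is identically zero.
Removing the linear factors of $q^2$ one at a time, we find that $y=0$ for
$\theta<\delta$. By (\ref{beta}) the same is true with $\beta_s$ in place of
$\varphi_s$. For $\theta\ge\delta$, both functions are bounded by
$\|f\|_{C^0}\|g\|_{C^{4k}}$ times a fixed integrable function of $s$. Now
integrate against $Nh$ and use Lemma \ref{trunc}(a).
\end{proof}

Let $\chi$ be a smooth radial function with $0\le\chi\le1$, equal to $1$ for
$|z|\le2$ and to $0$ for $|z|\ge3$. Take
\[
v=\chi(z)\,z^3\partial_z,
\]
and let $u$ be the image of $v$ under the rotation $z\mapsto1/z$. Write
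$g=\dv v$ and $f=\dv u$, so that $f(z)=g(1/z)$. Put
\[
a_\chi=\int\chi,\qquad \tau=mN\,S'(0).
\]
We evaluate each side of (\ref{TT}).

\medskip\emph{The right side.}
Integration by parts and angular averaging give
\[
\Lambda^{-1}g(z)=\int\frac{v(w)}{w-z}\,d\sigma(w)=z^2\int_{|w|>|z|}\chi .
\]
Hence on $|z|<2$,
\[
g=z^2\Big(3-\frac{2|z|^2}{1+|z|^2}\Big),\qquad
g_1:=g-2\Lambda^{-1}g=(3-2a_\chi)z^2,\qquad(\Lambda-2)g=\Lambda g_1=0 .
\]
In particular $(\Lambda-2)f$ and $(\Lambda-2)g$ have disjoint supports. Green's
formula on the unit disc gives
\[
\int f(\Lambda-2)g=\frac1{4\pi}\oint_{|z|=1}(f\partial_rg-g\partial_rf)\,|dz|=6,
\]
since the radial part of $g$ has value $2$ and derivative $3$ at $r=1$. In the
same way, with $f_1(z)=g_1(1/z)$,
\[
\int f\Lambda^{-1}(\Lambda-2)^2g=\int f_1\Lambda g_1=2(3-2a_\chi)^2 .
\]

By (\ref{known}), $\Phi(2)=0$, and $\Phi$ has at most a simple pole at $0$, with
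residue $mN(\tau-1)$. So if
\[
\Phi_0(\lambda)=mN(\tau-1)\frac{(\lambda-2)^2}{4\lambda}+\Phi'(2)(\lambda-2),
\]
then $\lambda^2(\Phi-\Phi_0)$ is divisible by $q^2$, where
$q=\lambda(\lambda-2)$. Apply Lemma \ref{interp} with this $q$ to
$\Lambda^{-1}f$ and $\Lambda^{j-1}g$, for $j=0,1,2$. It allows us to replace $S$
and $U$ by $\tilde S$ and $\tilde U$ in $\int f(\Phi-\Phi_0)(\Lambda)g$. After
this replacement $\lambda^2(\Phi-\Phi_0)$ is a polynomial multiple of $q^2$, and
it contributes zero because differential operators do not enlarge supports.
Therefore
\begin{equation}\label{right}
\E[T_uT_v]\approx\tfrac12mN^2(\tau-1)(3-2a_\chi)^2+6N\Phi'(2).
\end{equation}

\medskip\emph{The left side.}
As $\xi$ has total mass zero, the last two terms of (\ref{Kv}) do not contribute
to $T_v$. So we may use the kernel $k_0=(v(z)-v(w))/(z-w)$, with value
$\partial v$ on the diagonal. For each $w$ it is holomorphic in $|z|<2$. It is
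smooth except on the part of the diagonal over $2\le|z|\le3$, and we first
remove this singularity.

Let $\zeta$ be a cutoff supported in $3/2<|z|<4$ and equal to $1$ near
$2\le|z|\le3$. For $0<\epsilon\le1$ put
\[
k_\epsilon=k_0+\chi\big(3(z-w)/\epsilon\big)\zeta(z)\zeta(w)
\Big(\tfrac12\partial v(z)+\tfrac12\partial v(w)-k_0\Big).
\]
This kernel is smooth, symmetric and uniformly bounded, has $C^1$ norm
$O(1/\epsilon)$, and agrees with $k_0$ on the diagonal. Let $T_v^\epsilon$ be
the corresponding statistic and $T_u^\epsilon$ its rotated copy. All these
statistics are $O(N^2)$. The density bound in the proof of Lemma \ref{trunc}
gives $\E|T_v-T_v^\epsilon|\le CN^C\epsilon^2$.

Where $|z_j|<3/2$, the function $T_v^\epsilon$ is holomorphic in $z_j$, and
$T_v^\epsilon-T_v^1$ does not depend on $z_j$. The same holds for $u$ where
$|z_j|>2/3$. So (S) bounds both $\Cov(T_u^\epsilon,T_v^\epsilon-T_v^1)$ and
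$\Cov(T_v^1,T_u^\epsilon-T_u^1)$ by $CN^C\epsilon^{-2}e^{-c\sqrt N}$. Choosing
$\epsilon=e^{-c\sqrt N/4}$, and recalling that $\E T_v=0$, we obtain
$\E[T_uT_v]\approx\Cov(T_u^1,T_v^1)$.

Write $k=k_1$ and $\check k(z,w)=k(1/z,1/w)$. Since $\xi$ is centred,
\begin{equation}\label{wick}
\Cov(T_u^1,T_v^1)=\frac{m^2}4\int\check k(x_1,x_2)k(x_3,x_4)
\big(d\kappa_4+2\,d\kappa_2(x_1,x_3)\,d\kappa_2(x_2,x_4)\big).
\end{equation}
Let $\chi_0$ be smooth, equal to $1$ for $|z|\le0.9$ and to $0$ for $|z|\ge1.1$.
Near the diagonal of $\Sp^4$, the function $\chi_0(x_1)\check k\otimes k$ is
holomorphic in $x_3$, and $(1-\chi_0(x_1))\check k\otimes k$ is holomorphic in
$x_2$. By Lemma \ref{trunc}(b) the $\kappa_4$ term is $\approx0$.

Next let $f_0,g_0$ be smooth on $\Sp$, with $f_0$ holomorphic for $|z|>2/3$ and
$g_0$ holomorphic for $|z|<3/2$. Lemma \ref{interp} with $q=\lambda$, followed
by Stokes' theorem, gives
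\[
\int f_0\otimes g_0\,d\kappa_2\approx\frac\tau m\int f_0\Lambda g_0
=\frac\tau m\oint_{|z|=1}f_0\,\partial g_0\,\frac{dz}{2\pi i},
\]
uniformly on bounded sets of $C^4$. Apply this in (\ref{wick}) to the variables
$(x_1,x_3)$, and then to $(x_2,x_4)$. Near $|z|=|w|=1$ we have $k=z^2+zw+w^2$,
so that
\begin{equation}\label{left}
\E[T_uT_v]\approx\frac{\tau^2}2\oint\!\oint
\Big(\frac1{z^2}+\frac1{zw}+\frac1{w^2}\Big)\frac{dz\,dw}{(2\pi i)^2}
=\frac{\tau^2}2 .
\end{equation}

\medskip\emph{Conclusion of the proof.}
Equate (\ref{right}) and (\ref{left}) for two cutoffs with different values of
$a_\chi\in(0,1)$. Subtraction gives $\tau\approx1$, and then
$\Phi'(2)\approx1/(12N)$. By (\ref{known}),
\[
\Phi'(2)=\frac{(Q+2)^2}4S'(2)-\frac{mN}4+\frac\tau{6N}.
\]
We conclude that
\begin{equation}\label{derivs}
S'(0)\approx\frac1{mN},\qquad S'(2)\approx\frac{mN-1/(3N)}{(Q+2)^2}.
\end{equation}
From (\ref{values}), $\phi_4=-2\varphi_s'(0)-2s$ and
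$\phi_6=-9\varphi_s'(0)-9\varphi_s'(2)-18s$. Using $\hh s=-1/(Q+2)$ and
$mN-(Q+2)=m-2$, we find
\[
\hh{\phi_4}\approx\frac{2(m-2)}{mN(Q+2)},\qquad
\hh{\phi_6}\approx\frac{3m-9(m-2)^2}{mN(Q+2)^2}.
\]
Since $3m-9(m-2)^2=C_\Gamma$, these are (\ref{J4}) and (\ref{J6}). With
Proposition \ref{screen}, this proves Theorem \ref{main}.\qed

\subsection{Finite size corrections and numerical results}

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemma \ref{trunc}(a), $|h|\le N^{-10}$ for $s\ge s_0:=C(\log N)^2/N$. Since
$h\ge-1$ we have $|h|\le h+2$. Together with $\hh1=-1$ this gives
$N\int_0^{s_0}|h|\,ds=O((\log N)^2)$. Hence $\hh\phi=O(N^{-n+\epsilon})$ for
every integrable $\phi$ that is $O(s^n)$ at $0$, with $n\le5$. In particular
$\hat I_8=O(N^\epsilon)$, and
\[
\hat J_4=\hat I_4+\frac{4\hat I_6}{3N\Gamma}+O(N^{-2+\epsilon}),\qquad
\hat J_6=\hat I_6+\frac{2\hat I_8}{N\Gamma}+O(N^{-2+\epsilon}).
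\]
Expanding (\ref{J6}) in $1/N$ gives (\ref{I6}), and then (\ref{J4}) gives
(\ref{I4}).
\end{proof}

These formulas can be compared with the fits in \cite[\S3.2]{TF12}. At
$\Gamma=4$ the $1/N$ coefficient of $\hat I_4$ is $-2$, and the fit at $N=14$ is
$-1.996$. Equation (\ref{I6}) says that $N(\hat I_6-6)+\hat I_8/2\to0$. The
fitted limit $-30.1$ of $\hat I_8$ thus corresponds to a $1/N$ coefficient near
$15$ for $\hat I_6$; the fitted coefficient is $16.6$ and is still decreasing.
At $\Gamma=6$ the $1/N$ coefficient of $\hat I_4$ is $2/3$, and
$N\hat I_6+\hat I_8/3\to0$. The fits at this coupling have not stabilised by
$N=12$.

\section{Conclusion}\label{S5}

Neutrality and the rule of T\'ellez and Forrester give the values of the
structure factor $S(\lambda)$ at $\lambda=0$ and $\lambda=2$. For
$0<\Gamma\le2$, $\Gamma=4$ and $\Gamma=6$ we have shown that its derivatives at
the same two points are also explicit at finite $N$, up to
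$O(e^{-c\sqrt N})$. The fourth and sixth moment sum rules are the planar limit
of these four conditions.

We have not proved (S) at any other coupling. In particular at $\Gamma=8$, the
third value computed in \cite{TF12}, our unconditional results are only
Propositions \ref{exact} and \ref{lower}. We do not expect (S) to hold in a
crystalline phase. The method does not determine the eighth moment.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove (\ref{gap}) for $m=2$. The use of $H^2$ with rotational averaging
follows \cite{OAI26,SK26}, and (\ref{A1}) is the bosonic form of an identity in
\cite[\S II.A]{SK26}.

Let $e_0,\dots,e_Q$ and $p_0,\dots,p_{2Q}$ be the standard bases of $V$ and
$\mathcal P$, obtained by lowering from the highest weight. Write
$p_k=\sum p_k^{ij}e_i\otimes e_j$, with real coefficients. If $c_j$ annihilates
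$e_j$, then $A_k=2^{-1/2}\sum p_k^{ij}c_ic_j$, and
\[
[A_k,A_l^*]=-\delta_{kl}+2\sum_{i,j,j'}p_k^{ij}p_l^{ij'}c_jc_{j'}^* .
\]
Let $H\psi=E\psi$ with $0<E\le1$, normalised by $\sum_k\|A_k\psi\|^2=1$.
Expanding $\langle\psi,H^2\psi\rangle=E$ gives
\begin{equation}\label{A1}
1+E=2\sum_i\Big\|\sum_{k,j}p_k^{ij}c_j^*A_k\psi\Big\|^2+\eta,\qquad
\eta:=\sum_{k,l}\|A_kA_l\psi\|^2 .
\end{equation}
In particular $\eta\le2$.

Let $\Av$ denote $2Q+1$ times the average over all rotations of $\psi$. Thus
$\Av\|A_k\psi\|^2=1$ and $\Av\sum_k\|A_0A_k\psi\|^2=\eta$. Consider the
antilinear maps
\[
p_k\otimes e_j\mapsto c_jA_k\psi,\qquad p_k\otimes\bar e_j\mapsto c_j^*A_k\psi .
\]
Applying $\Av\|\cdot\|^2$ gives invariant nonnegative forms on
$\mathcal P\otimes V$ and $\mathcal P\otimes\bar V$. By Schur's lemma, the first
is a scalar $\nu_l\ge0$ on the component of spin $3Q/2-l$, and the second is a
scalar $\nu_n'\ge0$ on the component of spin $Q/2+n$. Three bosons have no state
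of spin $3Q/2-1$, so $\nu_1=0$.

The vectors $\sum_{k,j}p_k^{ij}p_k\otimes\bar e_j$ are the images of the $e_i$
under an equivariant map. They therefore have spin $Q/2$, and their squared
norms sum to $2Q+1$. Averaging (\ref{A1}) thus gives
\begin{equation}\label{A2}
1+E=2\nu_0'+\eta .
\end{equation}

Put $\mu_k=\Av\|c_0A_k\psi\|^2$, so that $\Av\|c_0^*A_k\psi\|^2=1+\mu_k$. Since
$n\le1+n(n-1)/2$ for integers $n$, we have $c_0^*c_0\le1+A_0^*A_0$. Hence
\begin{equation}\label{A3}
\mu_k\le1+\eta .
\end{equation}
To decompose $p_k\otimes e_0$ and $p_k\otimes\bar e_0$ we use the
Clebsch--Gordan formula
\[
|\langle j_1m_1,j_2j_2|JM\rangle|^2=
\frac{(2J+1)\,(2j_2)!\,(J+j_1-j_2)!\,(j_1-m_1)!\,(J+M)!}
{(J+j_1+j_2+1)!\,(j_1+j_2-J)!\,(J+j_2-j_1)!\,(j_1+m_1)!\,(J-M)!},
\]
with $j_1=Q$, $j_2=Q/2$, $m_1=\pm(Q-k)$ and $M=m_1+j_2$. Below, $k\le9$, and
$o(1)$ refers to $Q\to\infty$, uniformly in $\psi$ and in the particle number.

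With the upper sign we get
\begin{equation}\label{A4}
\mu_k=\sum_{l\le k}\Big(\binom kl2^{k-l}3^{-k}+o(1)\Big)\nu_l .
\end{equation}
By (\ref{A3}), the numbers $\nu_0,\dots,\nu_9$ are bounded. With the lower sign
we get
\begin{equation}\label{A5}
1+\mu_k=\sum_{n=0}^Q\omega_n\prod_{i=1}^k\frac{Qt_n+i(Q+1-i)}{i(2Q+1-i)},
\qquad t_n=\frac{n(n+Q+1)}Q .
\end{equation}
Here $\omega_n\ge0$ is $\nu_n'$ times the squared coefficient for $k=0$. In
particular $\omega_0=\frac{Q+1}{2Q+1}\nu_0'$.

The product in (\ref{A5}) is a polynomial of degree $k$ in $t=t_n$, whose
coefficients converge to those of $2^{-k}\binom{t+k}k$. Solve this triangular
system, using $\binom tj=\sum_k(-1)^{j-k}\binom jk\binom{t+k}k$ and (\ref{A4}).
The result is
\begin{equation}\label{A6}
\sum_n\omega_n\binom{t_n}j=1+3^{-j}\sum_{l\le j}\binom jl2^l\nu_l+o(1),
\qquad0\le j\le4 .
\end{equation}

The polynomial
\[
(t-1)(t-8)^2(t+10)=-640+640\binom t1-208\binom t2-6\binom t3+24\binom t4
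\]
equals $-640$ at $t_0=0$, and is nonnegative at $t_n$ for $n\ge1$, since then
$t_n\ge1$. Summing it against $\omega_n$, and using (\ref{A6}) and $\nu_1=0$, we
find
\[
-640\,\omega_0\le-190-\frac{12142}{27}\nu_0-88\nu_2
+\frac{208}{27}\nu_3+\frac{128}{27}\nu_4+o(1).
\]
With $k=9$, (\ref{A3}) and (\ref{A4}) give
$\frac{1792}{6561}(\nu_3+\frac34\nu_4)\le1+\eta+o(1)$. Since
$\frac{128}{208}<\frac34$ and $\frac{208}{27}\cdot\frac{6561}{1792}<28.3$, it
follows that
\[
640\,\omega_0\ge190-28.3\,(1+\eta)-o(1).
\]
Finally, by (\ref{A2}),
\[
1+E=4\omega_0+\eta+o(1)\ge\frac{161.7}{160}-o(1).
\]
So $E\ge1/100$ for all large $Q$, which is (\ref{gap}).\qed

\end{document}
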